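\documentclass[conference,a4paper]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Mb}{\boldsymbol{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Decentralized Uncoded Storage Elastic Computing with Heterogeneous Storage and Straggler Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Elastic computing keeps a cloud job running while virtual machines (VMs) are preempted and added. In Decentralized Uncoded Storage Elastic Computing (DUSEC), each of $N$ VMs independently stores a uniformly random subset of the datasets. In 2024, Huang et al.\ found the optimal computation time of DUSEC for equal storage sizes and no stragglers, in the limit of many datasets. In the same limit, we find it for arbitrary storage sizes and speeds when each dataset must be computed $r$ times to tolerate stragglers, and datasets held by fewer than $h$ VMs are left out. The answer is a maximum of $N$ explicit ratios. One assignment attains it and also minimizes the unfinished load at every instant. We prove two further results for $h=r$ when a dataset has at least $3(r-1)$ copies on average. First, the formula has vanishing relative error as soon as the slowest VM can process $\omega(\log N)$ datasets in the optimal time, and this logarithm is necessary in general. Second, for equal storage sizes and VMs drawn at random from a growing pool, no uncoded storage assignment made before their identities and speeds are known is asymptotically faster while covering as many datasets.
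\end{abstract}

\section{Introduction}

Low-priority Virtual Machines (VMs) are cheap, but the set of VMs serving a job may change from one time step to the next. Coded Storage Elastic Computing, due to Yang et al.~\cite{yang} and extended to heterogeneous VMs in~\cite{woolsey}, handles these changes by storing linear combinations of the data. Uncoded Storage Elastic Computing (USEC)~\cite{ji,zhong} stores raw data instead, which suits non-linear tasks. These designs plan the storage for a known set of VMs.

Huang, You, Wan, Qiu and Ji~\cite{huang} introduced Decentralized USEC (DUSEC), in which each VM fills its storage at random, as in decentralized caching~\cite{man}. Their main theorem concerns $N$ VMs with speeds $s[1]\le\cdots\le s[N]$, each storing a fraction $p$ of $K$ datasets. Without stragglers and as $K\to\infty$, the optimal computation time is
\begin{equation}\label{eq:old}
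\max_{1\le k\le N}\frac{(1-p)^{N-k}-(1-p)^N}{s[1]+\cdots+s[k]}.
\end{equation}
To tolerate stragglers, they leave out the datasets with fewer than $r$ holders and compute the others $r$ times. They state the resulting convex program~\cite[App.~E]{huang}, but give no expression for its value.

The closest other results come from sequential testing. Kodialam~\cite{kodialam} and Condon et al.~\cite{condon} maximize the throughput of items routed through rate-limited tests until one test fails. Hellerstein, \"Ozkan and Sellie~\cite{hos} do so for items that continue until $r$ tests fail. Read ``test $n$ fails'' as ``VM $n$ stores the dataset'', an event of probability $p_n$, and take the rate limits $s[n]/p_n$. These works then solve DUSEC with unequal storage when no stored dataset is left out, by sorting $s[n]/p_n$. In particular, they cover the case without stragglers. Related cut conditions describe multi-unit auctions~\cite{ckm}.

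In the straggler model of~\cite{huang}, this order gives the wrong value (Remark~\ref{rem:order}). A prescribed time can still be tested with~\cite{hos} after shifting the rate limits, but the order then depends on the time being tested. We show that one explicit order works for all times. Our contributions are the following.
\begin{enumerate}
\item For $K\to\infty$, Theorem~\ref{thm:main} gives the optimal computation time as a maximum of $N$ ratios, for all storage sizes, speeds, redundancies $r$, and thresholds $h$ on the number of holders. The case $h=1$ is the problem of~\cite{hos} and contains~\eqref{eq:old}. The case $h=r$ solves the straggler program of~\cite{huang}. The key step shows that greedy peeling, which for general supermodular functions is only an approximation method~\cite{charikar,cqt}, is exact here.
\item For $h=r$ and $\sum_np_n\ge3(r-1)$, Theorem~\ref{thm:finite} bounds the error of the formula at every finite $K$. The bound depends on $N$ only through $c^\star$, the optimal time, and a logarithm that cannot be removed in general.
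\item Under the same conditions and with equal storage sizes, Theorem~\ref{thm:all} extends the converse from random storage to every uncoded storage assignment on a large pool of VMs, at equal coverage. The available VMs are random, and their identities and speeds are unknown when the storage is assigned.
\end{enumerate}
The condition $\sum_np_n\ge3(r-1)$ is vacuous for $r=1$, so the last two results also strengthen~\eqref{eq:old} in its original setting.

\paragraph*{Notation Convention}
We write $[a:b]=\{a,\ldots,b\}$, which is empty if $a>b$, and $[n]=[1:n]$. For a vector $\boldsymbol{x}$ with entries $x[n]$, let $x(\Uc)=\sum_{n\in\Uc}x[n]$. The complement of $\Uc$ in $[N]$ is $\Uc^c$. Finally, $(y)^+=\max(y,0)$ and $\one\{\cdot\}$ is an indicator.

\section{Problem Formulation}

Fix a time step with available VMs $V_1,\ldots,V_N$. Each dataset $D_i$, $i\in[K]$, determines a message $W_i=f_i(D_i)$ of $L$ symbols. Only a \emph{holder} of $D_i$, that is, an available VM storing it, can compute $W_i$. The server wants the sum of the messages of the retained datasets, which are specified below.

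\subsection{Decentralized Storage Assignment with Heterogeneous Sizes and Speeds}

VM $V_n$ has speed $s[n]>0$. Independently of the other VMs, it stores a uniformly random set $\Zc_n\subseteq[K]$ of size $p_nK$, where $0<p_n\le1$. The set of holders of any one dataset is therefore distributed as a random set $\Hc\subseteq[N]$ that contains each $n$ independently with probability $p_n$. Put
\[
a_\Vc=\Pr(\Hc=\Vc),\quad X_\Tc=|\Hc\cap\Tc|,\quad X=|\Hc|.
\]
As $K\to\infty$, the fraction of datasets whose set of holders is $\Vc$ tends to $a_\Vc$ in probability.

\subsection{USEC with Redundant Computation}

Let $r,h\in[N]$. A dataset is \emph{retained} if it has at least $h$ holders. A retained dataset is computed by $r$ distinct holders, or by all of its holders if there are fewer than $r$.

If $h\ge r=S+m$ with $m\ge1$, the code of~\cite{jm} lets each VM send $L/m$ symbols over a large enough field, and the server recovers the sum despite any $S$ stragglers. The model of~\cite{huang} has $h=r$. Taking $h>r$ retains only the datasets that would still have $r$ holders after any $h-r$ further preemptions.

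{\bf Computation Load.}
In the limit $K\to\infty$, a computation assignment $\Mb$ consists of numbers $\mu[n,\Vc]$, for $n\in\Vc$ and $|\Vc|\ge h$, such that
\begin{equation}\label{eq:feas}
0\le\mu[n,\Vc]\le a_\Vc,\quad
\sum_{n\in\Vc}\mu[n,\Vc]=\min(r,|\Vc|)\,a_\Vc .
\end{equation}
Here $\mu[n,\Vc]$ is the number of datasets with holders $\Vc$ that $V_n$ computes, divided by $K$. The load of $V_n$ is $\mu[n]=\sum_\Vc\mu[n,\Vc]$.

{\bf Computation Time.}
The computation time and the unfinished load at time $t\ge0$ are
\[
c(\Mb)=\max_n\frac{\mu[n]}{s[n]},\quad
u(\Mb,t)=\sum_n(\mu[n]-t\,s[n])^+ .
\]
Let $c^\star$ be the minimum of $c(\Mb)$ subject to~\eqref{eq:feas}.

{\bf Priority Lists.}
A \emph{priority list} is an ordering of the VMs. It gives each retained dataset with holders $\Vc$ to the first $\min(r,|\Vc|)$ of them. If $\Tc$ is the set of VMs listed before $V_n$, the load of $V_n$ is
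\begin{equation}\label{eq:delta}
\Delta_n(\Tc)=\Pr(n\in\Hc,\ X_\Tc\le r-1,\ X\ge h).
\end{equation}
A \emph{mixture} of lists is a convex combination of these assignments, and it satisfies~\eqref{eq:feas}.

\section{Main Results}

We label the VMs from $N$ down to $1$. Once the labels in $[k+1:N]$ are used, label $k$ goes to a remaining VM that minimizes $\Delta_n([k+1:N])/s[n]$, with ties broken arbitrarily. Thus
\begin{equation}\label{eq:order}
\frac{\Delta_k([k+1:N])}{s[k]}\le\frac{\Delta_n([k+1:N])}{s[n]},\quad n\le k.
\end{equation}
Define $G_0=0$ and $G_k=\sum_{n=1}^k\Delta_n([n+1:N])$.

\begin{theorem}[Optimal Computation Time]\label{thm:main}
For all $p_n\in(0,1]$, all positive speeds and all $r,h\in[N]$, with the labeling~\eqref{eq:order},
\begin{equation}\label{eq:main}
c^\star=\max_{k\in[N]}\frac{G_k}{s([k])},
\end{equation}
and for every $t\ge0$,
\begin{equation}\label{eq:backlog}
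\min_{\Mb}u(\Mb,t)=\max_{k\in[0:N]}\bigl(G_k-t\,s([k])\bigr).
\end{equation}
A single mixture of at most $N$ priority lists attains~\eqref{eq:main}, and attains~\eqref{eq:backlog} for all $t$. The labels and all $G_k$ can be found in $O(N^2(r+h))$ arithmetic operations. If $h\le r$, the mixture can be found in $O(N^2r)$ operations.
\end{theorem}

The proof uses the load that a set $\Uc$ of VMs cannot pass on to the others,
\begin{equation}\label{eq:g}
g(\Uc)=\E\bigl[(\min(r,X)-\min(r,X_{\Uc^c}))\one\{X\ge h\}\bigr].
\end{equation}
Subtracting two values of~\eqref{eq:g} gives, for $n\notin\Uc$,
\begin{equation}\label{eq:marg}
g(\Uc\cup\{n\})-g(\Uc)=\Delta_n(\Uc^c\setminus\{n\}).
\end{equation}
Since $g(\emptyset)=0$, we get $g([k])=G_k$. As $\Delta_n(\Tc)$ is non-increasing in $\Tc$, the increments~\eqref{eq:marg} are non-decreasing in $\Uc$. In other words, $g$ is supermodular. The next two lemmas reduce its $2^N$ cuts to one chain.

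\begin{lemma}[Exchange Inequality]\label{lem:exchange}
If $n\ne l$ and $\Tc\subseteq\Tc'\subseteq[N]\setminus\{n,l\}$, then
\[
\Delta_n(\Tc)\,\Delta_l(\Tc'\cup\{n\})\le\Delta_l(\Tc)\,\Delta_n(\Tc').
\]
\end{lemma}

\begin{lemma}[Nested Cuts]\label{lem:chain}
With the labeling~\eqref{eq:order}, for every $t\ge0$ some set $[k]$, $k\in[0:N]$, maximizes $g(\Uc)-t\,s(\Uc)$ over all $\Uc\subseteq[N]$.
\end{lemma}

Appendix~\ref{app:lemmas} proves both lemmas, and Appendix~\ref{app:converse} proves the converse part of Theorem~\ref{thm:main}.

\begin{remark}
For $h\ge r$, conditioning~\eqref{eq:g} on $X_{[k+1:N]}$ gives
\[
G_k=\sum_{j=0}^{r-1}(r-j)\Pr(X_{[k+1:N]}=j)\Pr(X_{[k]}\ge h-j).
\]
With equal storage sizes these probabilities are binomial, and ascending speeds satisfy~\eqref{eq:order}. Then $h=r$ gives the value of the straggler program of~\cite{huang}, and $h=r=1$ gives~\eqref{eq:old}.
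\end{remark}

\begin{remark}\label{rem:order}
The orders used in~\cite{huang} and~\cite{hos} cannot replace~\eqref{eq:order}. Let $N=3$, $r=h=2$, $(p_1,p_2,p_3)=(\frac12,1,\frac14)$ and $\boldsymbol{s}=(4,7,3)$. These labels satisfy~\eqref{eq:order}, and $(G_1,G_2,G_3)=(\frac38,1,\frac54)$. Hence $c^\star=3/32$, and the bottleneck is $V_1$ alone. The largest ratio $g(\Uc)/s(\Uc)$ over prefixes is only $5/56$ in the order of ascending $s[n]$, and only $1/11$ in the order of ascending $s[n]/p_n$.
\end{remark}

\subsection{Achievability Proof of Theorem~\ref{thm:main}}

The scheme first chooses the total load of each VM and then realizes these loads by priority lists. We illustrate it on the system of~\cite[Example~1]{huang}.

\begin{example}
Let $N=4$, $r=h=1$, $p_n=1/2$ and $\boldsymbol{s}=(1,2,5,5)$, and measure loads in units of $1/208$. Then $(G_1,\ldots,G_4)=(13,39,91,195)$ and $c^\star=15/208$. The target loads are $(15,30,75,75)$.

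We begin with the list $(1,2,3,4)$, which favors the slow VMs. We use it until the remaining budget of $V_1$ just covers the remaining datasets that only $V_1$ stores. From then on, $V_1$ must be listed last. Repeating this step gives the following mixture.
\begin{center}
\begin{tabular}{c|c|c}
\hline
List & Loads of $V_1,\ldots,V_4$ & Weight\\
\hline
$(1,2,3,4)$ & $(104,52,26,13)$ & $8/364$\\
$(2,3,4,1)$ & $(13,104,52,26)$ & $16/364$\\
$(3,4,2,1)$ & $(13,26,104,52)$ & $165/364$\\
$(4,3,2,1)$ & $(13,26,52,104)$ & $175/364$\\
\hline
\end{tabular}
\end{center}
The weighted average of the four load vectors is the target. \hfill$\square$
\end{example}

\paragraph{Choice of the loads}
We use Fujishige's lexicographically optimal base~\cite{fujishige}, which Lemma~\ref{lem:chain} makes explicit. Take the least concave majorant of the points $(s([k]),G_k)$, $k\in[0:N]$. Let $0=k_0<\cdots<k_J=N$ index its corners, and let $t_1>\cdots>t_J$ be its slopes. We have $t_1=\max_{k\in[N]}G_k/s([k])$, and $t_J\ge0$ because $G_k$ is non-decreasing. Set
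\[
\mu^\star[n]=t_j\,s[n]\quad\text{for }k_{j-1}<n\le k_j .
\]
Then $\mu^\star([k_j])=G_{k_j}$ for every $j$.

The index $k_{j-1}$ maximizes $G_k-t_js([k])$ over $k$. By Lemma~\ref{lem:chain}, the set $[k_{j-1}]$ thus maximizes $g(\Uc)-t_js(\Uc)$ over all sets. Given $\Uc$, put $\Uc_j=\Uc\cap[k_{j-1}+1:k_j]$. Supermodularity and then this maximality give
\begin{align*}
g(\Uc)&=\sum_j\bigl(g(\Uc\cap[k_j])-g(\Uc\cap[k_{j-1}])\bigr)\\
&\le\sum_j\bigl(g([k_{j-1}]\cup\Uc_j)-g([k_{j-1}])\bigr)\\
&\le\sum_jt_j\,s(\Uc_j)=\mu^\star(\Uc).
\end{align*}
So $\boldsymbol{\mu}^\star$ lies in the polytope
\begin{equation}\label{eq:base}
\{\boldsymbol{x}:x([N])=g([N]),\ x(\Uc)\ge g(\Uc)\ \forall\,\Uc\}.
\end{equation}

\paragraph{Realization of the loads}
We use the theorem of Edmonds and Shapley~\cite{edmonds,shapley}. For supermodular $g$ with $g(\emptyset)=0$, it states that~\eqref{eq:base} is the convex hull of the vectors of increments of $g$ along the $N!$ orderings of $[N]$. By~\eqref{eq:marg}, each such vector is the load vector of a priority list, namely the reversed ordering. The polytope has dimension at most $N-1$, so by Carath\'eodory's theorem a mixture of at most $N$ lists has the loads $\boldsymbol{\mu}^\star$.

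This mixture has computation time $t_1$, the right side of~\eqref{eq:main}. Given $t\ge0$, let $j$ be the number of slopes larger than $t$. The unfinished load is $G_{k_j}-t\,s([k_j])$, which is at most the right side of~\eqref{eq:backlog}. This proves achievability.

\paragraph{Algorithm~\ref{alg:lists}}
For $h\le r$ we construct the lists directly, in the spirit of the routing algorithms of~\cite{kodialam,condon} for $r=1$. In this case $X_\Tc\ge r$ implies $X\ge h$, so
\begin{equation}\label{eq:shift}
\Delta_n(\Tc)=\Delta_n(\emptyset)-p_n\Pr(X_\Tc\ge r).
\end{equation}
Define $\theta_n(\boldsymbol{x})=(\Delta_n(\emptyset)-x[n])/p_n$. The algorithm sorts the VMs once by $\theta_n(\boldsymbol{\mu}^\star)$ and makes one more prefix cut tight in each round. Appendix~\ref{app:alg} proves its correctness and the operation counts in Theorem~\ref{thm:main}.

\begin{algorithm}
\caption{Computation Assignment by Priority Lists}
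\label{alg:lists}
\begin{algorithmic}[1]
\Statex {\bf Input}: $\boldsymbol{\mu}^\star$, $p_1,\ldots,p_N$, and $h\le r$
\State Relabel so that $\theta_1(\boldsymbol{\mu}^\star)\ge\cdots\ge\theta_N(\boldsymbol{\mu}^\star)$.
\State $\boldsymbol{x}\gets\boldsymbol{\mu}^\star$, $\Cc\gets\{0,N\}$, $\omega\gets1$.
\Loop
\State Call $[a+1:b]$ a \emph{block} if $a<b$ are consecutive in $\Cc$. Let $\pi$ list the blocks from last to first, each in increasing order. Let $\boldsymbol{v}$ be its load vector.
\State If $\boldsymbol{x}=\boldsymbol{v}$, output $\pi$ with weight $\omega$ and stop.
\State $\lambda\gets\min\frac{x([k])-g([k])}{v([k])-g([k])}$ over $k$ with $v([k])>g([k])$.
\State Output $\pi$ with weight $\omega\lambda$. Add a minimizer $k$ to $\Cc$.
\State $\boldsymbol{x}\gets(\boldsymbol{x}-\lambda\boldsymbol{v})/(1-\lambda)$, $\omega\gets\omega(1-\lambda)$.
\EndLoop
\end{algorithmic}
\end{algorithm}

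\section{Extension to Finitely Many Datasets}

The constraints~\eqref{eq:feas} replace the sizes of $2^N$ classes of datasets by their means, although most classes are empty when $K\ll2^N$. We show that the formula does not need these sizes to concentrate. For the realized storage, let $c_K$ be the optimal time over assignments of whole datasets, with loads again divided by $K$.

\begin{theorem}[Finite Number of Datasets]\label{thm:finite}
Let $h=r$, $\sum_np_n\ge3(r-1)$ and $0<\delta<1$. Put
\[
\eta=\frac{\ln(4N/\delta)}{Kc^\star\min_ns[n]}.
\]
With probability at least $1-\delta$,
\begin{equation}\label{eq:finite}
|c_K/c^\star-1|\le4\sqrt\eta+3\eta .
\end{equation}
Conversely, there are systems with $r=h=1$, equal storage sizes, equal speeds and $N\to\infty$ in which $Kc^\star\min_ns[n]=\Theta(\log N)$ and $c_K/c^\star\to e/(e-1)$ in probability.
\end{theorem}

The proof is in Appendix~\ref{app:finite}. The denominator of $\eta$ is the number of datasets that the slowest VM can process in time $c^\star$. Since $c^\star\ge r\Pr(X\ge r)/s([N])$, it suffices that $K=\omega(N\log N)$ when the speeds have bounded ratios and a constant fraction of the datasets is retained.

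\section{Extension to Arbitrary Storage Assignments}

The converse bounds in~\cite{huang} and Theorem~\ref{thm:main} assume uniformly random storage. We now allow any design. A pool of $P\ge N$ VMs stores arbitrary sets of at most $M=pK$ datasets each, possibly chosen jointly. The available VMs form a uniformly random ordered $N$-tuple of distinct members of the pool, and the $n$-th of them runs at speed $s[n]$. The server sees this tuple and then chooses any computation assignment.

A design can always save time by computing fewer datasets, so we compare designs at equal coverage. Let $A$ be the expected fraction of datasets computed by at least $r$ holders, and let $\bar c$ be the expected computation time. Put $F(z)=\Pr(\mathrm{Bin}(N,z)\ge r)$. Random storage with $h=r$ has $A=F(p)$.

\begin{theorem}[Converse for All Uncoded Storage]\label{thm:all}
Let $N\ge2$, $0<p<1$ and $Np\ge3(r-1)$. Let $c^\star$ be given by~\eqref{eq:main} with $h=r$ and all $p_n=p$. There is a constant $C$, depending only on $N,r,p,\boldsymbol{s}$, such that for all $K$ and $P$ every design satisfies
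\[
A\le F(p)+\frac{N^2}{2P},\quad
\bar c\ge c^\star-C\Bigl(F(p)-A+\frac{N^2}{2P}\Bigr).
\]
\end{theorem}

The proof is in Appendix~\ref{app:all}. Both bounds are linear in $A$ and $\bar c$, so they also hold for randomized designs. Hence any design with coverage at least $F(p)$ has $\bar c\ge c^\star-O(1/P)$. Random storage attains $\bar c\to c^\star$ as $K\to\infty$, by Theorem~\ref{thm:finite} and the bound $c_K\le1/\min_ns[n]$.

\appendices

\section{Proofs of Lemmas~\ref{lem:exchange} and~\ref{lem:chain}}
\label{app:lemmas}

{\bf Proof of Lemma~\ref{lem:exchange}.}
Call a non-negative sequence $f$ on $\mathbb{Z}$ log-concave if its support is an interval and $f(i)^2\ge f(i-1)f(i+1)$ for all $i$. Such a sequence satisfies
\begin{equation}\label{eq:lc}
f(i)f(j-1)\ge f(i-1)f(j)\quad\text{for }i<j .
\end{equation}
Log-concavity is preserved by restriction to an interval and by convolution~\cite{kg}.

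Let $E=\{X_\Tc\le r-1\}$. If $\Pr(E)=0$, both sides of the lemma vanish. Otherwise, condition on $E$ and put
\[
B=X_{\Tc'},\qquad Z=X_{[N]\setminus(\Tc'\cup\{n,l\})}.
\]
The variables $B$, $Z$, $X_{\{n\}}$ and $X_{\{l\}}$ remain independent, and only the law of $B$ changes. The sequence $w(j)=\Pr(B=j\mid E)$ is log-concave, because it is the convolution of the truncated law of $X_\Tc$ with Bernoulli laws. The tail $Q(j)=\Pr(Z\ge j)$ is log-concave, because it is the convolution of the law of $Z$ with the indicator of the non-positive integers. Define
\begin{align*}
f_1(j)&=w(j)\,Q(h-1-j),\\
f_2(j)&=w(j)\,Q(h-2-j),\\
f_3(j)&=w(j-1)\,Q(h-1-j)=f_2(j-1).
\end{align*}
For $\nu\in[3]$, let $y_\nu=\sum_jf_\nu(j)$ and $b_\nu=\sum_{j<r}f_\nu(j)$. Then $y_3=y_2$ and $b_3\le b_2$.

Write $q_n=1-p_n$ and $q_l=1-p_l$, and note that $X_{\Tc'}\le r-1$ implies $E$. Splitting~\eqref{eq:delta} according to whether the other of $V_n,V_l$ is a holder gives
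\begin{align*}
\Delta_n(\Tc)&=p_n\Pr(E)(q_ly_1+p_ly_2),\\
\Delta_l(\Tc)&=p_l\Pr(E)(q_ny_1+p_ny_2),\\
\Delta_n(\Tc')&=p_n\Pr(E)(q_lb_1+p_lb_2),\\
\Delta_l(\Tc'\cup\{n\})&=p_l\Pr(E)(q_nb_1+p_nb_3).
\end{align*}
The right side of the lemma minus its left side is therefore $p_np_l\Pr(E)^2$ times
\begin{multline*}
q_np_l(y_1b_2-y_2b_1)+p_nq_l(y_3b_1-y_1b_3)\\
+p_np_l\,y_2(b_2-b_3).
\end{multline*}
The last term is non-negative. For the first term,
\begin{multline*}
y_1b_2-y_2b_1=\sum_{i<r\le j}w(i)w(j)\\
\times\bigl[Q(j')Q(i'-1)-Q(j'-1)Q(i')\bigr],
\end{multline*}
where $j'=h-1-j<i'=h-1-i$. Each bracket is non-negative by~\eqref{eq:lc} applied to $Q$. For the second term,
\begin{multline*}
y_3b_1-y_1b_3=\sum_{i<r\le j}Q(i')Q(j')\\
\times\bigl[w(i)w(j-1)-w(i-1)w(j)\bigr],
\end{multline*}
and each bracket is non-negative by~\eqref{eq:lc} applied to $w$. \hfill$\square$

{\bf Proof of Lemma~\ref{lem:chain}.}
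Let $\Uc$ be a maximizer of smallest cardinality, and suppose that it is not of the form $[k]$. Let $l=\max\Uc$ and choose $n<l$ with $n\notin\Uc$. Put $\Tc=[l+1:N]$ and $\Tc'=\Uc^c\setminus\{n\}$, so that $\Tc\subseteq\Tc'\subseteq[N]\setminus\{n,l\}$.

Removing $l$ from $\Uc$ strictly lowers the objective, and adding $n$ does not raise it. By~\eqref{eq:marg},
\[
\Delta_l(\Tc'\cup\{n\})>t\,s[l],\qquad\Delta_n(\Tc')\le t\,s[n].
\]
By~\eqref{eq:order}, $s[l]\Delta_n(\Tc)\ge s[n]\Delta_l(\Tc)$. Since $\Delta_l(\Tc)\ge\Delta_l(\Tc'\cup\{n\})>0$, this also gives $\Delta_n(\Tc)>0$. Hence
\begin{align*}
\Delta_n(\Tc)\Delta_l(\Tc'\cup\{n\})&>t\,s[l]\Delta_n(\Tc)\\
&\ge t\,s[n]\Delta_l(\Tc)\ge\Delta_n(\Tc')\Delta_l(\Tc),
\end{align*}
which contradicts Lemma~\ref{lem:exchange}. \hfill$\square$

\section{Converse Proof for Theorem~\ref{thm:main}}
\label{app:converse}

We extend the cut-set argument of~\cite{huang}. Fix $\Uc$, and a set $\Vc$ with $|\Vc|\ge h$. By~\eqref{eq:feas}, the VMs in $\Vc\setminus\Uc$ together take at most $\min(r,|\Vc\setminus\Uc|)a_\Vc$ of the load of this class. Thus
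\begin{equation}\label{eq:cell}
\sum_{n\in\Uc\cap\Vc}\mu[n,\Vc]\ge\bigl(\min(r,|\Vc|)-\min(r,|\Vc\setminus\Uc|)\bigr)a_\Vc .
\end{equation}
Summing over $\Vc$ gives $\mu(\Uc)\ge g(\Uc)$. For every $k\in[0:N]$ it follows that
\begin{gather*}
c(\Mb)\,s([k])\ge\mu([k])\ge G_k,\\
u(\Mb,t)\ge\mu([k])-t\,s([k])\ge G_k-t\,s([k]).
\end{gather*}
These are the lower bounds in~\eqref{eq:main} and~\eqref{eq:backlog}. \hfill$\square$

\section{Analysis of Algorithm~\ref{alg:lists} and Complexity}
\label{app:alg}

{\bf Correctness.}
We use the labels from Line~1. We show that at the start of every round:
\begin{enumerate}
\item[(i)] $x([k])\ge g([k])$ for all $k$, with equality for $k\in\Cc$;
\item[(ii)] $\theta_n(\boldsymbol{x})$ is non-increasing in $n$ within each block.
\end{enumerate}
Both hold initially, by~\eqref{eq:base} and Line~1.

For $k\in\Cc$, the VMs in $[k]$ come last in $\pi$, so $v([k])=g([k])$ by~\eqref{eq:marg}. Hence $\boldsymbol{x}-\boldsymbol{v}$ sums to zero on each block. By~\eqref{eq:shift}, $\theta_n(\boldsymbol{v})=\Pr(X_\Tc\ge r)$, where $\Tc$ is the set listed before $n$. This is non-decreasing in $n$ within each block. By (ii), so is
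\[
(x[n]-v[n])/p_n=\theta_n(\boldsymbol{v})-\theta_n(\boldsymbol{x}).
\]
Within a block, the negative entries of $\boldsymbol{x}-\boldsymbol{v}$ therefore precede the positive ones, and all partial sums are non-positive. This gives
\[
g([k])\le x([k])\le v([k])\quad\text{for all }k.
\]

If $\boldsymbol{x}\ne\boldsymbol{v}$, the second inequality is strict for some $k$. Then $\lambda$ is well defined, $0\le\lambda<1$, and every minimizer lies outside $\Cc$. The choice of $\lambda$ preserves (i), with equality at the new element of $\Cc$. Since $\theta_n$ is affine, its new value is $(\theta_n(\boldsymbol{x})-\lambda\theta_n(\boldsymbol{v}))/(1-\lambda)$, so (ii) is preserved as well.

Throughout, $\omega\boldsymbol{x}$ plus the weighted sum of the load vectors already output equals $\boldsymbol{\mu}^\star$, and $\omega$ plus their weights equals $1$. If $\Cc=[0:N]$, then $\boldsymbol{x}=\boldsymbol{v}$. So the algorithm stops within $N$ rounds, and its mixture has the loads $\boldsymbol{\mu}^\star$.

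{\bf Complexity.}
To give out label $k$ in~\eqref{eq:order}, let $\Tc$ be the set of labeled VMs. For each $n\notin\Tc$ we need
\[
\Delta_n(\Tc)=p_n\sum_{j<r}\Pr(X_\Tc=j)\Pr(X_{\Tc^c\setminus\{n\}}\ge h-1-j).
\]
The law of $X_\Uc$ has generating polynomial $\prod_{n\in\Uc}(1-p_n+p_nz)$. Its first $r$ coefficients for $\Uc=\Tc$, and its first $h$ for $\Uc=\Tc^c$, cost $O(N(r+h))$ operations. Dividing out the factor of $V_n$ gives the first $h-1$ coefficients for $\Tc^c\setminus\{n\}$ in $O(h)$ operations. (If $p_n=1$, the division is a shift.) Each label thus costs $O(N(r+h))$. The concave majorant costs $O(N)$. In Algorithm~\ref{alg:lists}, the values $g([k])$ and each load vector cost $O(Nr)$ by~\eqref{eq:marg} and~\eqref{eq:shift}, if the first $r$ coefficients are updated along the list. The stated bounds follow. \hfill$\square$

\section{Proof of Theorem~\ref{thm:finite}}
\label{app:finite}

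Take the optimal mixture, with weights $\omega_\pi$. Let $\Tc_{\pi,n}$ be the set listed before $n$ in $\pi$. The share of a dataset with holders $\Vc$ that the mixture gives to $V_n$ is $\phi_n(\Vc)=\phi_n^+(\Vc)-\phi_n^-(\Vc)$, where
\begin{align*}
\phi_n^+(\Vc)&=\sum_\pi\omega_\pi\one\{n\in\Vc,\ |\Vc\cap\Tc_{\pi,n}|\le r-1\},\\
\phi_n^-(\Vc)&=\one\{n\in\Vc,\ |\Vc\setminus\{n\}|\le r-2\}.
\end{align*}
Let $\Hc_i$ be the set of holders of $D_i$, and put $\Phi_n=\sum_i\phi_n(\Hc_i)$. Then $\E\Phi_n=K\mu^\star[n]\le\tau_n$, where $\tau_n=Kc^\star s[n]$.

{\bf Means.}
We claim that $\E\phi_n^-(\Hc)\le\mu^\star[n]$. Put $\Hc'=\Hc\setminus\{n\}$ and $Y=|\Hc'|$. For $\Wc\subseteq[N]\setminus\{n\}$ and $l\notin\Wc\cup\{n\}$, we have $\Pr(\Hc'=\Wc\cup\{l\})\ge p_l\Pr(\Hc'=\Wc)$. Sum this over all such $l$ and all $\Wc$ of size $j-1$. For $1\le j\le r-1$ we obtain
\begin{align*}
j\Pr(Y=j)&\ge\Bigl(\sum_{l\in[N]}p_l-j\Bigr)\Pr(Y=j-1)\\
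&\ge2j\Pr(Y=j-1).
\end{align*}
Summing a geometric series gives $\Pr(Y\le r-2)\le\Pr(Y=r-1)$. Therefore
\[
\E\phi_n^-(\Hc)\le p_n\Pr(Y=r-1)=g(\{n\})\le\mu^\star[n].
\]
So the sums $\sum_i\phi_n^-(\Hc_i)$ and $\sum_i\phi_n^+(\Hc_i)$ have means at most $\tau_n$ and $2\tau_n$, respectively.

{\bf Concentration.}
We use three facts on negative association~\cite{jp}. The membership indicators of a uniform subset of fixed size are negatively associated. Independent unions of such families are negatively associated. So are non-decreasing functions of disjoint subfamilies.

Fix $n$, and apply these facts to the indicators of $\Zc_n$ and of the complements of the sets $\Zc_l$, $l\ne n$. Each of $\phi_n^+(\Hc_i)$ and $\phi_n^-(\Hc_i)$ is a non-decreasing function of the indicators with index $i$. Each of the two sums therefore has negatively associated terms in $[0,1]$. Its moment generating function is at most that of independent terms with the same laws~\cite{dr}, so Bernstein's inequality applies. Explicitly, such a sum with mean at most $\tau$ deviates from its mean by more than $\sqrt{2\tau\Lambda}+2\Lambda/3$ with probability at most $2e^{-\Lambda}$.

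Take $\Lambda=\ln(4N/\delta)>1$, so that $\Lambda\le\eta\tau_n$, and put $\epsilon=4\sqrt\eta+3\eta$. By a union bound over the $2N$ sums, with probability at least $1-\delta$, for all $n$,
\begin{align}
|\Phi_n-K\mu^\star[n]|+1&\le(2+\sqrt2)\sqrt{\tau_n\Lambda}+\tfrac43\Lambda+1\nonumber\\
&\le\epsilon\tau_n.\label{eq:conc}
\end{align}

{\bf Upper bound.}
Consider variables $x_{i,n}\in[0,1]$ for retained $D_i$ and $n\in\Hc_i$, subject to $\sum_nx_{i,n}=r$ and $\sum_ix_{i,n}\le\lceil\Phi_n\rceil$. This is a bipartite flow problem with integer capacities, and $x_{i,n}=\phi_n(\Hc_i)$ is feasible. Hence it has an integer solution. By~\eqref{eq:conc}, this solution gives $c_K\le(1+\epsilon)c^\star$.

{\bf Lower bound.}
Let $k$ attain~\eqref{eq:main}. Since $\mu^\star[n]\le c^\star s[n]$ and $\mu^\star([k])\ge G_k$, we have $\mu^\star([k])=G_k=c^\star s([k])$. So the mixture meets~\eqref{eq:cell} with equality for $\Uc=[k]$ and every $\Vc$. Almost surely each $\Hc_i$ has $a_{\Hc_i}>0$. Thus $\sum_{n\le k}\phi_n(\Hc_i)$ is the smallest number of computations of $D_i$ that a valid assignment can give to the VMs in $[k]$. By~\eqref{eq:conc},
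\[
Kc_K\,s([k])\ge\sum_{n\le k}\Phi_n\ge(1-\epsilon)Kc^\star s([k]).
\]
This proves~\eqref{eq:finite}.

{\bf Necessity of the logarithm.}
Let $r=h=1$ and $s[n]=1$. Let each VM store $M=\lfloor\frac12\ln N\rfloor$ of $K=NM$ datasets. The sequence $G_k$ is convex, so $Nc^\star=G_N=1-(1-1/N)^N\to1-1/e$. In particular, $Kc^\star=\Theta(\log N)$.

Let $I$ count the VMs that share no dataset with any other VM. Two given VMs have disjoint storage with probability
\[
\rho=\prod_{j=0}^{M-1}\Bigl(1-\frac{M}{K-j}\Bigr)\ge\Bigl(1-\frac1{N-1}\Bigr)^M .
\]
Hence $\rho\to1$ and $\E I=N\rho^{N-1}\ge N^{1/2-o(1)}$. A VM avoids $2M$ given datasets with probability at most $\rho^2$, because $1-2y\le(1-y)^2$. So two given VMs are both counted with probability at most $\rho^{2N-3}$, and $\E I^2\le\E I+(\E I)^2/\rho$. It follows that $\Pr(I>0)\ge(\E I)^2/\E I^2\to1$.

If $I>0$, some VM must compute all of its $M$ datasets, and $c_K=M/K=1/N$. Thus $c_K/c^\star\to e/(e-1)$ in probability. \hfill$\square$

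\section{Proof of Theorem~\ref{thm:all}}
\label{app:all}

The idea is that coverage close to $F(p)$ forces nearly all datasets to be replicated about equally often in the pool.

{\bf A tangent bound.}
Let $\gamma(z)=F(p)+F'(p)(z-p)-F(z)$. We claim that for some $\kappa>0$,
\begin{equation}\label{eq:tangent}
\gamma(z)\ge\kappa(z-p)^2\quad\text{on }[0,1].
\end{equation}
Put $z_0=(r-1)/(N-1)$. The hypotheses give $z_0<p<1$. From $F'(z)=r\binom Nrz^{r-1}(1-z)^{N-r}$, we see that $F''>0$ on $(0,z_0)$ and $F''<0$ on $(z_0,1)$. Thus $\gamma''(p)>0$, and $\gamma>0$ on $[z_0,1]\setminus\{p\}$. For $r=1$, this interval is all of $[0,1]$.

For $r\ge2$, the function $\gamma$ is concave on $[0,z_0]$, so it remains to check that $\gamma(0)>0$. With $X\sim\mathrm{Bin}(N,p)$,
\[
\gamma(0)=\Pr(X\ge r)-r\Pr(X=r).
\]
The binomial law is non-decreasing up to $\lfloor(N+1)p\rfloor\ge3r-3$. Hence each of the $2r-2\ge r$ values in $[r:3r-3]$ has probability at least $\Pr(X=r)$. Since $N>3r-3$, the value $3r-2$ also has positive probability. So $\gamma(0)>0$.

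In both cases $\gamma(z)/(z-p)^2$ is a polynomial that is positive on $[0,1]$, which proves~\eqref{eq:tangent}.

{\bf Coverage.}
Extra storage does not invalidate any assignment, so assume that every VM stores exactly $M$ datasets. Let $z_i$ be the fraction of the pool that stores $D_i$. The average of the $z_i$ is $p$. Put $\sigma^2=\frac1K\sum_i(z_i-p)^2$ and $\xi=N^2/(2P)$.

As in~\cite{df}, we compare sampling with and without replacement. Among $N$ independent uniform draws from the pool, a repetition occurs with probability at most $\xi$. So the law of the holders of $D_i$ is within total variation distance $\xi$ of the law in which each $n$ is a holder independently with probability $z_i$. A dataset counted in $A$ has at least $r$ holders. By~\eqref{eq:tangent},
\begin{equation}\label{eq:cover}
A\le\frac1K\sum_iF(z_i)+\xi\le F(p)-\kappa\sigma^2+\xi .
\end{equation}
This proves the first bound.

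{\bf Time.}
Label the speeds in ascending order, and let $k$ attain~\eqref{eq:main}. Let $R(z)$ be the expectation of
\[
\psi=\min(r,X_{[k+1:N]})\one\{X\ge r\}
\]
when all $p_n=z$. Then $R$ is a polynomial, and $G_k=rF(p)-R(p)$ by~\eqref{eq:g}.

A dataset computed at least $r$ times is computed at least $r-\psi$ times by the VMs in $[k]$, where $\psi$ is evaluated at its holders. Also $0\le\psi\le r$ for every dataset. Summing over the datasets and taking expectations gives
\[
s([k])\,\bar c\ge rA-\frac1K\sum_iR(z_i)-r\xi .
\]
Let $C_0=\frac12\max_{[0,1]}|R''|$. By Taylor's theorem, $\frac1K\sum_iR(z_i)\le R(p)+C_0\sigma^2$. By~\eqref{eq:cover}, $\kappa\sigma^2\le F(p)-A+\xi$. Therefore
\[
s([k])\,\bar c\ge G_k-(r+C_0/\kappa)\bigl(F(p)-A+\xi\bigr).
\]
Dividing by $s([k])$ proves the second bound, with $C=(r+C_0/\kappa)/s([k])$. \hfill$\square$

\end{document}
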